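# A Short Proof of a Convergence Theorem for Sequences of Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Solow, Mathur and Szmerekovsky (2002) on solvable linear programs (LPs) whose data converge to those of a solvable limiting LP. The theorem says that the optimal values converge to that of the limiting LP if some sequence of optimal solutions is bounded and either (a) some sequence of optimal dual solutions is bounded or (b) some sequence of feasible points, one for each LP, converges to an optimal solution of the limiting LP. The proof uses one inequality, obtained in two lines from LP duality, and needs no auxiliary LPs, subsequences or argument by contradiction. Condition (b) is the one used in the original proof. An example shows that its printed wording, taken literally, is insufficient.

## 1 Introduction and Notation

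When the data of an LP are known only through successive estimates, one solves a sequence of LPs and hopes that their optimal values approach the true one. Given an $n$-vector $\mathbf c$, an $m$-vector $\mathbf b$, and $(m\times n)$ matrices with $A^k\to A^\infty$, consider, for $k=1,2,\ldots,\infty$,

$$
\max\ \mathbf{cx}\quad\text{subject to}\quad A^k\mathbf x\le\mathbf b. \qquad (\mathrm{LP}^k)
$$

Theorem 3.1 of Solow et al. (2002), restated here under the same number, gives sufficient conditions for the optimal value of LP$^k$ to converge to that of LP$^\infty$. Its original proof introduces LPs whose right-hand sides are relaxed by $\epsilon$, together with their duals, and passes through two feasibility lemmas and three intermediate theorems.

Continuity of the optimal value has a long history [see the survey by Wets (1985)]. For example, Martin (1975) proves it when the primal and dual optimal sets of the limiting LP are both bounded, which Theorem 3.1 does not require. The shortest earlier argument known to me under hypotheses like those in case (a) is Proposition 5 of Lahiri (2024), for LPs in standard form. That argument supposes that the values fail to converge, selects a subsequence on which they stay away from the limit, extracts a further convergent subsequence of primal-dual pairs, and passes to the limit in each optimality condition. It does not cover case (b), where the dual solutions may be unbounded.

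The proof given here shares only the use of LP duality with that compactness argument. It traps the difference of the optimal values between two explicit quantities that tend to zero. **The entire proof consists of Lemma 2.1 and the few lines following Theorem 3.1.**

The ingredients are not claimed as new. Lemma 2.1 is a form of the classical Lagrangian bound, and pairing a primal solution of one problem with a dual solution of another is familiar from the theory of marginal values [Mills (1956), Williams (1963)]. Deza et al. (2026) use such a bound to estimate the values of perturbed LPs with bounded variables. Solow et al. (2002) use the same dual solutions as are used here, but apply them to the relaxed LPs, and the one-line lower bound in case (b) is theirs. The contribution is to show that applying the bound directly, in both directions, makes the remaining machinery unnecessary.

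### 1.1 An Example and a Counter Example

One hypothesis needs clarification. As printed, Assumption 3(b) of Solow et al. (2002) asks that, for each $\epsilon>0$, *some* LP$^k$ have a feasible point within $\epsilon$ of the chosen optimal solution $\mathbf x^\infty$ of LP$^\infty$. The proof of their Theorem 2.6 uses this property for *all sufficiently large* $k$. The following variant of their Example 2 shows that the theorem is false under the literal reading.

**Example 1: Feasibility for Infinitely Many $k$ Does Not Make the Optimal Values Converge.** Let $a_k=1/k$ for odd $k$ and $a_k=0$ for even $k$.

$$
\begin{array}{lr}
\underline{\mathrm{LP}^k}&\\
\max & x\\
\text{s.t.} & a_kx\le 0\\
& x\le 1
\end{array}
\qquad\qquad
\begin{array}{lr}
\underline{\mathrm{LP}^\infty}&\\
\max & x\\
\text{s.t.} & 0x\le 0\\
& x\le 1
\end{array}
$$

The optimal solutions are bounded, and $x^\infty=1$ is feasible for every even $k$. Nevertheless, the optimal values alternate between $0$ and $1$.

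Assumption 3(b) is therefore stated below in the form used in the original proof. No other hypothesis is changed.

The next example is beyond the reach of an argument that extracts convergent subsequences of optimal solutions, but it is covered by the present proof (see Corollary 3.2).

**Example 2: Optimal Values that Converge While All Optimal Solutions Escape to Infinity.**

$$
\begin{array}{lr}
\underline{\mathrm{LP}^k}&\\
\max & x_1\\
\text{s.t.} & x_1-k^{-3}x_2\le 0\\
& x_1-k^{-2}x_3\le 0\\
& x_3\le 1
\end{array}
\qquad\qquad
\begin{array}{lr}
\underline{\mathrm{LP}^\infty}&\\
\max & x_1\\
\text{s.t.} & x_1-0x_2\le 0\\
& x_1-0x_3\le 0\\
& x_3\le 1
\end{array}
$$

The optimal values are $k^{-2}$ and $0$, and every optimal solution of LP$^k$ has $x_2\ge k$.

### 1.2 Notation

Throughout, $\mathbf c$ and $\mathbf u$ are row vectors, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Put

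$$E^k=A^\infty-A^k,$$

so that $\|E^k\|\to0$. The dual of LP$^k$ is

$$
\min\ \mathbf{ub}\quad\text{subject to}\quad \mathbf uA^k=\mathbf c,\quad \mathbf u\ge\mathbf 0. \qquad (\mathrm{DLP}^k)
$$

The only result used without proof is the duality theorem [see Schrijver (1986), Section 7.4]: *if LP$^k$ has an optimal solution $\mathbf x^k$, then DLP$^k$ has an optimal solution, and every such solution $\mathbf u^k$ satisfies $\mathbf u^k\mathbf b=\mathbf{cx}^k$.*

## 2 A Preliminary Result

The following is assumed from here on.

**Assumption 1:** For $k=1,2,\ldots,\infty$, the problem LP$^k$ has an optimal solution $\mathbf x^k$.

For each such $k$, let $\mathbf u^k$ be any optimal solution of DLP$^k$.

**Lemma 2.1** *Under Assumption 1, for all $j,k\in\{1,2,\ldots,\infty\}$,*

$$\mathbf{cx}^k-\mathbf{cx}^j\le\mathbf u^j(A^j-A^k)\mathbf x^k.$$

**Proof.**

$$
\begin{array}{rcll}
\mathbf{cx}^k-\mathbf{cx}^j&=&\mathbf u^j(A^j\mathbf x^k-\mathbf b)&\quad[\mathbf c=\mathbf u^jA^j\text{ and }\mathbf{cx}^j=\mathbf u^j\mathbf b]\\[2pt]
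&\le&\mathbf u^j(A^j\mathbf x^k-A^k\mathbf x^k)&\quad[\mathbf u^j\ge\mathbf 0\text{ and }A^k\mathbf x^k\le\mathbf b].\quad\Box
\end{array}
$$

## 3 The Main Convergence Results

**Theorem 3.1** *Suppose that $A^k\to A^\infty$, that Assumption 1 holds, and that*

**Assumption 2:** *the sequence $(\mathbf x^k)$ is bounded (equivalently, lies in a compact set).*

*Suppose also that at least one of the following holds.*

**Assumption 3(a):** *The optimal dual solutions can be chosen so that $(\mathbf u^k)$ is bounded.*

**Assumption 3(b):** *There are points $\bar{\mathbf x}^k$, feasible for LP$^k$, with $\bar{\mathbf x}^k\to\mathbf x^\infty$.*

*Then $\mathbf{cx}^k\to\mathbf{cx}^\infty$.*

**Proof.** Lemma 2.1, applied to the indices $k$ and $\infty$ in both orders, gives

$$
\mathbf u^kE^k\mathbf x^\infty\ \le\ \mathbf{cx}^k-\mathbf{cx}^\infty\ \le\ \mathbf u^\infty E^k\mathbf x^k. \tag{1}
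$$

Because $E^k\to0$, the upper bound tends to $0$ by Assumption 2, and the lower bound tends to $0$ under Assumption 3(a). Under Assumption 3(b), use instead the lower bound $\mathbf c\bar{\mathbf x}^k-\mathbf{cx}^\infty$, which is valid because $\mathbf x^k$ is optimal for LP$^k$ and which also tends to $0$. $\Box$

The companion result on optimal solutions, Theorem 3.2 of Solow et al. (2002), follows as it does in their paper.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, the limit $\mathbf x$ of any convergent subsequence of $(\mathbf x^k)$ is optimal for LP$^\infty$.*

**Proof.** Taking limits in $A^k\mathbf x^k\le\mathbf b$ along the subsequence gives $A^\infty\mathbf x\le\mathbf b$, and Theorem 3.1 gives $\mathbf{cx}=\mathbf{cx}^\infty$. $\Box$

Since (1) requires only Assumption 1, the proof also provides an error bound.

**Corollary 3.2** *Under Assumption 1,*

$$
|\mathbf{cx}^k-\mathbf{cx}^\infty|\le\|E^k\|\,\max\{\|\mathbf u^k\|\,\|\mathbf x^\infty\|,\ \|\mathbf u^\infty\|\,\|\mathbf x^k\|\}.
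$$

*In particular, the error is $O(\|E^k\|)$ under Assumptions 2 and 3(a). Without those two assumptions, it still tends to $0$ whenever $\|E^k\|(\|\mathbf x^k\|+\|\mathbf u^k\|)\to0$.*

**Proof.** Apply $|\mathbf uE\mathbf x|\le\|\mathbf u\|\,\|E\|\,\|\mathbf x\|$ to both bounds in (1). $\Box$

In Example 2, take

$$\mathbf x^k=(k^{-2},k,1),\quad \mathbf u^k=(0,1,k^{-2}),\quad \mathbf x^\infty=(0,0,1),\quad \mathbf u^\infty=(0,1,0).$$

There $\|E^k\|=k^{-2}$, so the last condition of Corollary 3.2 holds. All three members of (1) equal $k^{-2}$, so both bounds can be attained.

Finally, Solow et al. (2002) allow convergent data $\mathbf b^k\to\mathbf b^\infty$ and $\mathbf c^k\to\mathbf c^\infty$ by moving them into the matrix. That reformulation can also be omitted. In this setting, the first line of the proof of Lemma 2.1 becomes

$$
\mathbf c^k\mathbf x^k-\mathbf c^j\mathbf x^j=(\mathbf c^k-\mathbf c^j)\mathbf x^k+\mathbf u^j(A^j\mathbf x^k-\mathbf b^j).
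$$

Adding $\mathbf u^j(\mathbf b^k-A^k\mathbf x^k)\ge0$ to the right side gives

$$
\mathbf c^k\mathbf x^k-\mathbf c^j\mathbf x^j\le\mathbf u^j(A^j-A^k)\mathbf x^k+(\mathbf c^k-\mathbf c^j)\mathbf x^k+\mathbf u^j(\mathbf b^k-\mathbf b^j).
$$

In each use of the lemma in Theorem 3.1, the two new terms tend to $0$ under the same boundedness assumption as the first term. Under Assumption 3(b), the lower bound is $\mathbf c^k\bar{\mathbf x}^k-\mathbf c^\infty\mathbf x^\infty$, which again tends to $0$.

## Summary

The main theorem of Solow et al. (2002), with Assumption 3(b) read as in its original proof, follows from a two-line duality estimate. Bounded primal solutions drive the upper bound in (1) to zero. A vanishing lower bound comes either from bounded dual solutions or from feasible points that approach an optimal solution of the limiting LP. When both the primal and dual solutions are bounded, the same estimate shows that the optimal values converge at least as fast as the matrices, up to a constant factor.
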